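# Cryptographic Limits on Likelihood Simulation for Large Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graham and Pelican (2023) simulate the likelihood of a supermodular game played at its minimal equilibrium, and ask how far their simulator can be improved. Assuming that random linear codes are hard to decode, we construct probit peer effect games on which no polynomial-time method succeeds. The network is known, all actions are observed, and the data come from the model. First, for any fixed peer effect $\delta>\sqrt{2\pi}$, there are directed, row-normalized networks of $T$ players with bounded covariates on which every polynomial-time approximation of the log-likelihood at the true parameter errs by more than $T^{1/2-\varepsilon}$ with probability tending to one. Second, if payoffs depend on the number of acting peers and covariates may grow like $\ln T$, there are designs in which the maximum likelihood estimate of $\delta$ from one game converges at rate $T^{-1/4+\varepsilon}$, yet no polynomial-time estimator is consistent. An unconditional bound for simulated moments limits the size of such estimation gaps.

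## 1 Introduction

In many economic settings an agent is more willing to act once those around her have acted. Farmers copy their neighbors' seed choices, and households join the platforms their friends use. A cross-section from such a setting records who acted, but not who led and who followed. The likelihood must add up over all the histories that end at the observed profile.

Graham and Pelican (2023) propose a way to do this for binary-action supermodular games in which the minimal Nash equilibrium (NE) is played. They divide the space of taste shocks into rectangles, called scenarios, and sample from those that produce the observed outcome. Their method reaches games far larger than those handled by Krauth (2006) and Soetevent and Kooreman (2007). Each draw takes polynomial time, and the simulated likelihood is unbiased. They leave open how many draws are needed, how much the sampler can be improved, and how estimates from a single large game behave.

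There are reasons to hope for a general polynomial-time method. The minimal NE is easy to compute, every action is observed, and shocks that generate a given outcome are easy to write down. Moreover, a researcher needs the likelihood only at outcomes the model tends to produce, so worst-case hardness would not settle the matter.

We show that no such method exists if random linear codes are hard to decode, a standard assumption in cryptography. Our examples are probit peer effect games with $T$ players, one covariate and one parameter, the peer effect $\delta$.

Theorem 1 concerns likelihood evaluation. Let payoffs depend on the fraction of acting peers in a directed network, and fix any $\delta>\sqrt{2\pi}$. This is the probit counterpart of the multiplicity condition of Brock and Durlauf (2001). There are designs with bounded covariates in which every efficient algorithm, although told the true parameter, misses the log-likelihood of a typical outcome by more than $T^{1/2-\varepsilon}$. In these designs a guess that ignores the data misses by $O_p(T^{1/2+\varepsilon})$.

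Theorem 2 shows that giving up the likelihood need not help. Let payoffs depend on the number of acting peers, as in Graham and Pelican's Monte Carlo experiments, and allow covariates of order $\ln T$. There are designs in which the maximum likelihood estimate (MLE) from one game converges at rate $T^{-1/4+\varepsilon}$, while every efficient estimator is inconsistent. In other designs the MLE is consistent from one game and efficient estimators fail even with $T^{0.99}$ independent games. Both theorems also hold on undirected networks of bounded degree if $\delta$ and the covariates grow like $\sqrt{\ln T}$.

Theorem 3 goes in the other direction. Suppose the only unknown is a scalar that raises the minimal NE. Then simulated moments from $T^2$ games match, up to constants, the accuracy that any estimator attains uniformly from one game.

The closest results we know of concern different computational tasks. Honorio and Ortiz (2015) note that their likelihood for graphical games is hard to compute in the worst case, because it involves counting equilibria. Ascone, Montealegre and Ríos-Wilson (2026) prove worst-case #P-completeness of exact activation probabilities in threshold dynamics with a random update order. Montanari (2015) and Bresler, Gamarnik and Shah (2014) show that estimating a graphical model from its sufficient statistics can be hard. In Montanari's example the full data make the problem easy again. On the positive side, Leung (2020) computes equilibrium sets of typical games in polynomial time when interactions are weak. Gaps between statistical and computational sample sizes are known in other problems (Decatur, Goldreich and Ron, 1999; Berthet and Rigollet, 2013).

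Several of our tools are borrowed. Observing a union of independent random sets is the group testing scheme of Dorfman (1943), and our seat counts form a Poisson tomography model (Vardi, 1996). Hiding summands among anonymous messages is due to Ishai et al. (2006), and smoothing modulo a lattice is developed by Micciancio and Regev (2007). Lemma A.1 is the argument of Impagliazzo and Naor (1996) and Fischer and Stern (1996). Lemma A.4 establishes a computational density property of the kind studied by Reingold et al. (2008). The bounded-covariate construction uses von Neumann's (1956) restoring layers and the tribes function of Ben-Or and Linial (1985). Our contribution is to make the typical, fully observed equilibrium of a probit game conceal a decoding problem.

Section 2 explains the idea in a simple game. Section 3 gives the construction and the two lower bounds. Section 4 gives the upper bound. Proofs are in the appendices.

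Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density. An *efficient* algorithm is a randomized circuit family of polynomial size, that is, a polynomial-time algorithm that may use advice depending on the problem size. A quantity is *negligible* if it decays faster than every inverse polynomial. Real numbers are handled to polynomially many bits, and we suppress the exponentially small rounding errors.

## 2 A simple booking game

There are two kinds of players, *seats* and *bundles*. Each bundle $b$ is associated with a set of seats, also written $b$. A seat acts if some bundle containing it acts. A bundle acts if all of its seats act. In addition, each bundle independently *fires* with probability $p_b$, meaning that its shock makes acting dominant.

Let $O$ be the union of the bundles that fire, and call its seats *occupied*. In the minimal NE the acting seats are those in $O$, and the acting bundles are those contained in $O$. Observing every action is therefore the same as observing $O$.

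For example, take four seats and the bundles $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,4\}$. Everyone acts if the first two bundles fire, and everyone acts if the last two fire. The followers hide the leaders.

### Parity

Now take a large room of seats and make every pair of seats a bundle. Suppose many pairs fire, but too few for any two to be likely to overlap. The number of occupied seats is then noisy but even. One extra occupied seat barely moves the count relative to its standard deviation, yet the parity reveals it.

Parity is easy to check. Below we link many rooms so that the counts reveal a syndrome of a random linear code. The likelihood then depends on the weight of the error vector behind the syndrome. A decoder can also tell whether a given seat was occupied for the usual reason or because of the peer effect.

## 3 Peer effect games

### 3.1 Likelihood

The observed profile $\mathbf Y$ is the minimal solution of

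$$
Y_t=\mathbf 1\Big(X_t+\delta\sum_{s\ne t}G_{ts}Y_s\ge U_t\Big),\qquad t=1,\dots,T,
$$

where the $U_t$ are independent standard normal shocks. The *design* $(\mathbf G,\mathbf X)$ is known, and $\delta$ lies in a known set $\Delta$. Write $\ell(\mathbf y;\delta)=\ln\Pr(\mathbf Y=\mathbf y\mid\mathbf G,\mathbf X;\delta)$. We consider three settings.

| Setting | Matrix $\mathbf G$ | Parameter set $\Delta$ | Covariates |
|---|---|---|---|
| A | Row-normalized adjacency matrix, directed | $\{\delta\}$, for any fixed $\delta>\sqrt{2\pi}$ | In $[-\delta,0]$ |
| B | Binary adjacency matrix, directed | Any fixed $[\delta_L,\delta_H]$ with $0<\delta_L<\delta_H<2\delta_L$ | $O(\ln T)$ |
| C | Row-normalized adjacency matrix, undirected, bounded degree | $[\delta_L,\delta_H]$ with $\delta_L=C\sqrt{\ln T}$ and $\delta_H=\delta_L+1$ | $O(\sqrt{\ln T})$ |

Settings A and C use the payoff of Section 3 in Graham and Pelican (2023). Setting B uses that of their Section 5, and $\Delta$ may contain their value $0.2$. Degrees are unbounded in A and B. The constant $C$, the degree bound and the implied constants may depend on the $\varepsilon$ and $\gamma$ fixed below.

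Let $h_2$ be the binary entropy function. Arithmetic on binary vectors is modulo two.

**Assumption 1 (Hard Decoding).** There are rational constants $\eta\in(0,1/2)$ and $\kappa\in(h_2(\eta),1)$ with the following property. Let $r=\lceil\kappa n\rceil$, let $H$ be uniform on $\{0,1\}^{r\times n}$, and let $e$ have $n$ independent Bernoulli$(\eta)$ entries. Every efficient algorithm recovers $e$ from $(H,He)$ with negligible probability.

This is learning parity with noise (Blum et al., 1993), with a constant noise rate and only linearly many samples. The vector $He$ is called the syndrome.

### 3.2 Hard designs

Algorithm 1 builds a booking game. Appendix B turns it into a design for each setting by replacing seats and bundles with groups of probit players.

> **Algorithm 1: Design Generator**
>
> **Inputs:** integers $n,k,L$ and a probability $\pi$. Set $K=n^{23}$ and $\mu=-\tfrac12\ln(1-2\eta)$.
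>
> 1. Build a *unit* as follows.
>    - Draw $H$ uniformly from $\{0,1\}^{r\times n}$.
>    - Create *rooms* $(j,i)$ and $o_i$, for $j\le n$ and $i\le r$, with $K$ seats each. Add one more seat, the *flag*.
>    - Create the following *types*, each a list of at most three rooms together with a rate.
>      - *Masks*, of rate $n^9$. For each $(j,i)$, list $(j,i)$, then $(j,i+1)$ if $i<r$, then $o_i$ if $H_{ij}=1$. For each $i$, list $o_i$ twice.
>      - *Noise types*, of rate $\mu$. For each $j$, list $(j,1)$.
>      - *Flagged types*, of rate $1/r$. For each $i$, list $o_i$.
>    - For each type, of rate $\lambda$, and each triple in $\{1,\dots,K\}^3$, create a bundle. The entries of the triple select, in order, one seat in each listed room, and unused entries are ignored. Add the flag if the type is flagged. The bundle fires with probability $1-\exp(-\lambda/K^3)$.
> 2. Build a *cluster* from $k$ independently drawn units and one *signal* bundle. The signal consists of the $k$ flags and fires with probability $\pi$.
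>
> **Output:** $L$ independently drawn clusters.

The masks blur the room counts, leaving a syndrome $He+e'$. Here $e$ records the parities of the noise types and $e'$ those of the flagged types. Up to a computable term, the log-likelihood of a unit is close to a multiple of the weight of $e$, at least on a part of its distribution with constant probability. That weight cannot be predicted efficiently from the syndrome.

**Theorem 1 (Likelihood Evaluation).** *Suppose Assumption 1 holds. Fix $\varepsilon\in(0,1/2)$ and one of Settings A, B and C. There is an efficiently generated sequence of random designs, with $T\to\infty$, such that for every $\delta\in\Delta$ and every efficient algorithm $\hat\ell$,*

$$
\Pr\Big(\big|\hat\ell(\mathbf G,\mathbf X,\delta,\mathbf Y)-\ell(\mathbf Y;\delta)\big|\le T^{1/2-\varepsilon}\Big)\to0 .
$$

*The probability is over the design, the algorithm's draws, and an outcome $\mathbf Y$ generated at $\delta$.*

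*Proof.* See Appendix C.

In Settings B and C we arrange that, outside a very rare event, $\delta$ affects only the signal probability $\pi$. A flag occupied by a flagged bundle leaves a trace $e'$ in the syndrome. A flag occupied by the signal leaves none. The MLE can therefore count signals, whereas an efficient observer cannot separate them from the many clusters whose flags are all occupied by chance.

**Theorem 2 (Estimation).** *Fix $\varepsilon\in(0,1/2)$, $\gamma\ge0$ and one of Settings B and C. Let $N=\lfloor T^\gamma\rfloor$. There is an efficiently generated sequence of random designs, with $T\to\infty$, for which the following hold. All games share the design and have independent shocks.*

*(i) Let $1\le N'\le N$, and let $\hat\delta_{ML}$ be any MLE over $\Delta$ from $N'$ games. On a set of designs with probability tending to one,*

$$
\sup_{\delta\in\Delta}\ \Pr{}_\delta\Big(|\hat\delta_{ML}-\delta|>T^{\varepsilon}(N/T)^{1/4}/\sqrt{N'}\ \Big|\ \mathbf G,\mathbf X\Big)\to0 .
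$$

*(ii) Under Assumption 1, every efficient estimator $\hat\delta$ that uses the design and all $N$ games satisfies*

$$
\sum_{\delta\in\{\delta_L,\delta_H\}}\Pr{}_\delta\Big(|\hat\delta-\delta|\ge\tfrac12(\delta_H-\delta_L)\Big)\ge1-o(1),
$$

*where the probabilities include the draw of the design.*

*Proof.* See Appendix C.

With $N'=N$ the rate in (i) is $T^\varepsilon(NT)^{-1/4}$. With $N'=1$ it is at most $T^{\varepsilon-(1-\gamma)/4}$, which vanishes for any $\gamma<1$ and small $\varepsilon$. By (ii), an efficient estimator asymptotically does no better than a coin toss at telling the endpoints of $\Delta$ apart. This covers polynomial-time implementations of simulated likelihood, simulated moments, indirect inference and Bayesian methods.

### 3.3 Technical comments

**Scenario draws.** Theorem 1 applies to scenario sampling with any polynomial number of draws and any efficiently chosen ordering of agents and proposal parameter. The simulator is unbiased, so Markov's inequality makes large overestimates unlikely. It therefore understates the likelihood by a factor above $\exp(T^{1/2-\varepsilon})$ with probability tending to one.

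**Multiplicity.** Such a failure requires many equilibria. Let $g_t=X_t+\delta\sum_sG_{ts}y_s$, and let

$$
\mathrm{NE}(\mathbf y)=\prod_t\Phi(g_t)^{y_t}\big(1-\Phi(g_t)\big)^{1-y_t}
$$

be the probability that $\mathbf y$ is an equilibrium. With the proposal at the true parameter, a Graham–Pelican importance weight is this product with weakly lower thresholds for the acting players. It is thus at most $\mathrm{NE}(\mathbf y)$, and its mean is $\Pr(\mathbf Y=\mathbf y)$. Averaging over outcomes, the mean squared relative error with $S$ draws is at most $\sum_{\mathbf y}\mathrm{NE}(\mathbf y)/S$. The numerator is the expected number of equilibria.

**Size of the error.** In Setting A each action is dominant for each player with probability bounded away from zero. Our design has $L\ge T^{1-\varepsilon}$ independent clusters, each contributing $O(T/L)$ to the log-likelihood. Reporting the constant $\mathbb E\,\ell(\mathbf Y;\delta)$ therefore errs by $O_p(T^{1/2+\varepsilon})$. No efficient method does substantially better.

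**Scope.** The designs are artificial and the polynomials in the construction have large degree. The theorems rule out general guarantees. They do not bear on the accuracy of any particular empirical estimate.

## 4 Supermodular games

Supermodularity also limits the gap in Theorem 2. Consider any game with $J$ binary actions in total and one unknown scalar $\delta$ in a compact interval $\Delta$. Suppose that, for each shock vector, the minimal NE is nondecreasing in $\delta$. This holds in supermodular games whose payoffs have increasing differences in own actions and $\delta$ (Milgrom and Roberts, 1990, Theorem 6).

Given $N$ games, draw $N$ independent shock vectors. Take a grid in $\Delta$ that contains both endpoints and has spacing at most $\rho$. Let $\tilde\delta$ be the smallest grid point at which the simulated mean number of actions taken is at least the observed mean, or the largest grid point if there is none. Bisection finds $\tilde\delta$ using only equilibrium computations.

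**Theorem 3 (Simulated Moments).** *In this model, suppose the log-likelihood of each outcome is $B$-Lipschitz in $\delta$, where $B=\infty$ is allowed. Suppose some estimator based on $N_0$ games is within $\rho$ of $\delta$ with probability at least $3/4$, for every $\delta\in\Delta$. Then for every $\delta\in\Delta$ and integer $j\ge1$,*

$$
\Pr{}_\delta\big(|\tilde\delta-\delta|>4j\rho\big)\le\frac{64\,J^2N_0^2\min(1,B\rho)^2}{Nj^2}.
$$

*Proof.* See Appendix C.

Take $N_0=1$ and $J=T$. Whenever one game allows uniformly consistent estimation, $T^2$ games allow it efficiently. Under Assumption 1, Theorem 2 shows that $T^\gamma$ games need not suffice for any $\gamma<1$.

Now take $N_0=N$. In Settings B and C we have $B=O(T^3)$ by Lemma C.1, so $\tilde\delta$ errs by $O_p(\rho+T^4\rho^2\sqrt N)$. If $\rho=(NT)^{-1/4-c}$ with $c>0$ and $\gamma\ge2/c$, this tends to zero. The exponent $1/4$ in Theorem 2 therefore cannot be replaced by a larger constant valid for all $\gamma$.

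## 5 Conclusion

Under a standard decoding assumption, no refinement of scenario sampling can be both fast and accurate on all peer effect games, even for data drawn from the model. When covariates may grow slowly, consistency of the MLE does not imply that any feasible estimator is consistent. General guarantees will have to restrict the network, the covariates or the strength of interaction.

Three questions remain open. We do not know whether typical likelihoods are easy to approximate in row-normalized games for every $\delta<\sqrt{2\pi}$. We have not proved the bounded-covariate result for undirected networks. Finally, the worst-case number of games an efficient estimator needs, when one suffices for the MLE, is located only between $T^{1-o(1)}$ and $T^2$.

# Appendix

Throughout, $n$ is large. We take $L=n^a$, with the integer $a$ large enough that $L\ge T^{1-\varepsilon}$. This is possible because each cluster will have at most $n^c$ players, with $c$ independent of $a$.

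- In Setting A we take $k=1$ and omit the signals.
- In Settings B and C we take $T=Ln^{72}$, $N=\lfloor T^\gamma\rfloor$ and $\bar\pi=(NT)^{-1/2}$, and a constant $k\ge3$ with $n^{-k}=o(\bar\pi)$. For Theorem 1 any $\gamma$ will do.

We write $O_2(1)$ for a random variable with bounded second moment, and repeatedly use the following fact:

$$
D\ge-O(1)\ \text{ and }\ \mathbb E\exp(D)=O(1)\quad\Longrightarrow\quad D=O_2(1).\tag{1}
$$

## A Properties of the booking game

Let $|e|$ be the number of ones in $e$, and let $p(e)=\eta^{|e|}(1-\eta)^{n-|e|}$. Fix $\kappa'\in(h_2(\eta),\kappa)$ and set $\mathcal E=\{e:p(e)\ge2^{-\kappa'n}\}$. Then $|\mathcal E|\le2^{\kappa'n}$, and $\Pr(e\notin\mathcal E)=\exp(-\Omega(n))$ by Hoeffding's inequality.

**Lemma A.1.** *Suppose Assumption 1 holds, and an efficient algorithm receives polynomially many independent triples $(H,He,|e|)$. Replacing each $He$ by an independent uniform vector changes its acceptance probability negligibly.*

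*Proof.* We use the theorem of Goldreich and Levin (1989). Let $(u,e)$ be a random pair and $v$ an independent uniform vector in $\{0,1\}^n$. If an efficient algorithm predicts $\langle v,e\rangle$ from $(u,v)$ with non-negligible advantage over $1/2$, then an efficient algorithm recovers $e$ from $u$ with non-negligible probability.

By replacing the triples one at a time, it suffices to treat one triple. Given $(H,He,|e|)$ and $v$, draw $c$ uniformly from $\{0,1\}^r$ and put $H'=H+cv^\top$. Then $H'$ is uniform and independent of $(c,v,e)$, and $He=H'e+c\langle v,e\rangle$. So $(H',He,|e|)$ contains a true syndrome if $\langle v,e\rangle=0$, and a uniform one otherwise. For $e\ne0$ these cases are equally likely. A distinguisher therefore predicts $\langle v,e\rangle$, and $e$ can be recovered from $(H,He,|e|)$. Guessing $|e|$ loses a factor $n+1$, which contradicts Assumption 1. ∎

Consider one unit. Let each bundle of a type with rate $\lambda$ be *drawn* a Poisson$(\lambda/K^3)$ number of times, and fire if it is drawn at least once. Equivalently, the type is drawn Poisson$(\lambda)$ times, and each draw sends a *visitor* to an independent uniform seat in each listed room. A *collision* occurs if two visitors choose the same seat.

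Let $x$, $x'$ and $Z$ be the vectors of numbers of draws of the noise types, flagged types and masks. Each room heads exactly one mask, so we index $Z$ by rooms. Let $e$ and $e'$ be the parities of $x$ and $x'$. By the choice of $\mu$, $e$ has law $p$.

Let $W$ count the visitors to each room. Let column $u$ of the matrix $V$ count the appearances of each room in mask $u$. For $s\in\{0,1\}^r$, let $\sigma(s)$ equal $s_i$ in room $o_i$ and zero elsewhere. Finally, let $\psi$ be the probability mass function of $Z$, and put

$$
\mathcal Z=\{z:|z_u-n^9|\le n^6\text{ for all }u\},\qquad c_0=2\mu/\eta .
$$

**Lemma A.2.** *For every $H$:*

*(i) The map $(s,z)\mapsto\sigma(s)+Vz$, on binary $s$ and integer $z$, is injective.*

*(ii) We have $W=\sigma(He+e')+V(Z+d)$ for an integer vector $d$ determined by $(H,x,x')$.*

*(iii) If $\|x\|_1,\|x'\|_1\le c_0n$, then $\psi(z-d)/\psi(z)\in[1/2,2]$ for all $z\in\mathcal Z$. Moreover, $Z$ and $Z+d$ lie in $\mathcal Z$ with probability at least $1-\exp(-n)$.*

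*(iv) Given numbers of draws for which $W=\sigma(s)+Vz$ with $z\in\mathcal Z$, a collision has probability $O(1/n)$.*

*Proof.* Row $(j,i)$ of $\sigma(s)+Vz$ is $z_{(j,i)}+z_{(j,i-1)}$, where $z_{(j,0)}=0$. These rows determine every $z_{(j,i)}$. Row $o_i$ is $s_i+2z_{o_i}+\sum_jH_{ij}z_{(j,i)}$, which then determines $s_i$ and $z_{o_i}$. This proves (i).

For (ii), put $s=He+e'$ and substitute into these rows the integers

$$
d_{(j,i)}=(-1)^{i-1}x_j,\qquad d_{o_i}=\tfrac12\Big(x'_i-s_i+(-1)^i\sum_jH_{ij}x_j\Big).
$$

In (iii) we have $\|d\|_1=O(n^2)$. Within $2n^6$ of the mean, a unit step changes the logarithm of a Poisson$(n^9)$ probability by $O(n^{-3})$. Hence $\psi(z-d)/\psi(z)=1+O(1/n)$. The second claim follows from the Poisson tail bound.

In (iv) there are $O(n^{11})$ visitors, and each pair collides with probability at most $n^{-23}$. ∎

Let $P_H$ be the law of the unit's occupied set. Let $p^\circ$ be the law of $e$ given $\|x\|_1\le c_0n$, which is within $\exp(-\Omega(n))$ of $p$ in total variation. Define a second law $Q_H$ as follows.

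1. Draw $e$ from $p^\circ$, and draw $z$ from $\psi$ conditioned on $\mathcal Z$.
2. Put $W=\sigma(He)+Vz$.
3. Occupy a uniform set of $W_u$ seats in each room $u$, and leave the flag empty.

This procedure uses $e$ only through $He$.

**Lemma A.3.** *We have $P_H\ge Q_H/20$ pointwise. If $H$ is uniform and $O$ is drawn from $Q_H$, then*

$$
\ln Q_H(O)=-|e|\ln\frac{1-\eta}{\eta}+n\ln(1-\eta)+\ln\psi(z)-\sum_u\ln\binom K{W_u}+O_2(1).
$$

*Proof.* Let $p_H^\circ$ be the law of $He$ under $p^\circ$. By Lemma A.2(i), a set $M$ in the support of $Q_H$ determines its $(s,z)$, and

$$
Q_H(M)=p^\circ_H(s)\,\frac{\psi(z)}{\psi(\mathcal Z)}\prod_u\binom K{W_u}^{-1}.
$$

To bound $P_H(M)$ from below, keep only the cases with $x'=0$, $\|x\|_1\le c_0n$, $He=s$, $Z=z-d$ and no collision. We have $\Pr(x'=0)=\exp(-1)$. Without collisions, the occupied seats form uniform subsets of the rooms. Lemma A.2(iii) and (iv) now give the first claim.

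Since $\mathbb E[x_j\mid e_j]\le\mu/\eta$, Markov's inequality gives $\Pr(\|x\|_1\le c_0n\mid e)\ge1/2$ for every $e$. Hence $p^\circ/p\in[1/2,2]$. It remains to show that $D=\ln\big(p_H^\circ(He)/p^\circ(e)\big)$ is $O_2(1)$. We always have $0\le D\le O(n)$, so the event $e\notin\mathcal E$ contributes $o(1)$ to the second moment. For $e\in\mathcal E$, averaging over $H$ gives $\mathbb E_H\exp(D)\le1+2^{-r}/p^\circ(e)\le2$. Apply (1). ∎

For a cluster, let $O^0$ be the occupied set when the signal does not fire. Let $O^1$ be $O^0$ together with all $k$ flags.

**Lemma A.4.** *Under Assumption 1, every efficient $g$ with values in $[0,1]$, which may also read the entire design, satisfies*

$$
\mathbb E\,g(O^1)\le7^k\,\mathbb E\,g(O^0)+\text{negligible}.
$$

*The expectations include the design.*

*Proof.* We add the flags one at a time. The other units and the visitors' seats can be drawn inside $g$. So it suffices to treat one unit and a function $g(H,f,W)$, where $f=\mathbf 1(x'\ne0)$ indicates that the flag is occupied.

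Put $\tilde W=\sigma(He+e')+VZ$. Let $\bar g=\mathbb E\,g(H,1,\sigma(s)+VZ)$ for an independent uniform $s$. Up to negligible terms, Lemma A.2(iii) and then Lemma A.1 give

$$
\mathbb E\,g(H,1,W)\le2\,\mathbb E\,g(H,1,\tilde W)=2\bar g,
$$

$$
\mathbb E\,g(H,f,W)\ge\tfrac12\,\mathbb E\big[f\,g(H,1,\tilde W)\big]=\tfrac12\big(1-\exp(-1)\big)\bar g.
$$

In the last step, once $He$ is replaced by a uniform vector, its sum with $e'$ is independent of $x'$. Finally, $4/(1-\exp(-1))<7$. ∎

Call a unit *suspect* if its flag is occupied and its vector of occupied seat counts equals $\sigma(H\tilde e)+Vz$ for some $\tilde e\in\mathcal E$ and integer $z$. Call a cluster *marked* if all its units are suspect.

**Lemma A.5.** *With probability $1-o(1)$ over the design, every cluster is marked with probability $O(n^{-k})$ under $O^0$, and with probability at least $3^{-k}$ under $O^1$.*

*Proof.* Units are independent in both cases. Under $O^1$ a unit is suspect if $x'=0$, $e\in\mathcal E$ and there is no collision. This has probability $\exp(-1)-o(1)$.

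Under $O^0$ a suspect unit has $x'\ne0$. By Lemma A.2(i) and (ii), one of three events then occurs:

- there is a collision;
- some $x'_i\ge2$;
- $e'\ne0$ and $H(\tilde e+e)=e'$ for some $\tilde e\in\mathcal E$.

The first two have probability $O(1/n)$ for every $H$. Averaged over $H$, the third has probability at most $|\mathcal E|2^{-r}=\exp(-\Omega(n))$. By Markov's inequality and a union bound, with probability $1-o(1)$ it has conditional probability at most $1/n$ in all $kL$ units. ∎

## B From the booking game to probit players

### Settings B and C

**Lemma B.1.** *Fix $c_1>0$. In Settings B and C, the output of Algorithm 1 can be efficiently converted into a design with $T=Ln^{72}$ players for which there is a random profile $\mathbf Y^*$ with these properties, for all $\delta\in\Delta$.*

*(i) We have $\Pr(\mathbf Y\ne\mathbf Y^*)\le T^{-c_1}$.*

*(ii) The profile $\mathbf Y^*$ determines a set $O$ distributed as in the booking game with signal probability $\pi(\delta)$. Here $\pi(\delta_H)=\bar\pi$ and $\pi'(\delta)\ge\bar\pi T^{-o(1)}$.*

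*(iii) Given $O$, the entries of $\mathbf Y^*$ are independent. Their means are free of $\delta$ and are efficiently computable from the occupied set of the player's own cluster.*

*Proof.* Each ordinary bundle has an *initiator* with covariate $\Phi^{-1}(p_b)$. The bundle fires if her shock is at most this covariate.

The initiator of a signal has among her peers a private *anchor*, who will always act. Let $g$ be her weight on the anchor, which is $1$ in Setting B and $1/(k+1)$ in Setting C. Her covariate $x^*$ solves $\Phi(x^*+g\delta_H)=\bar\pi$, and the signal fires if her shock is at most $x^*+g\delta$. Thus $\pi'(\delta)=g\phi(x^*+g\delta)$. The point $z=\Phi^{-1}(\bar\pi)$ is $-\Theta(\sqrt{\ln T})$. So $\phi(z)\ge\bar\pi$, and a bounded shift of $z$ changes $\phi$ by a factor $T^{o(1)}$. This gives the bound on $\pi'$.

Let $O$ be the union of the fired bundles. Except with probability $T^{-c_1}/2$, all shocks are $O(\sqrt{\ln T})$ in absolute value. We work on this event.

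*Setting C.* Say that a player of degree $d$ has *threshold* $j$ if her covariate is $-\delta_L(j-1/2)/d$. With at least $j$ acting peers her index is at least $\delta_L/(2d)$. With fewer it is at most $1-\delta_L/(2d)$. For bounded $d$ and large $C$, she therefore acts exactly when at least $j$ peers do.

Represent each seat by a path of threshold-one *ports*, one for each bundle containing the seat. Give bundle $b$ a *hub* with threshold $|b|$. Link the hub to its $|b|$ ports and to $|b|$ threshold-one *messengers*, and link each messenger to the initiator. Anchors have threshold zero. All degrees are at most $2k$. For large $C$, one acting messenger, together with the anchor if there is one, makes an initiator act. Bring the number of players up to $T$ with a separate path of threshold-one players.

In $\mathbf Y^*$, the acting players are the anchors, the ports of seats in $O$, and the hubs, messengers and initiators of bundles contained in $O$. This is an NE. In particular, a bundle not contained in $O$ has not fired, and its hub has fewer than $|b|$ acting peers.

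In any NE the anchors and the initiators of fired bundles act. So do their messengers and hubs, and then all ports of seats in $O$. The hubs, messengers and initiators of bundles contained in $O$ follow. Hence $\mathbf Y^*$ is minimal.

*Setting B.* A *team* is a set of $w=\lceil C'\ln T\rceil$ players with the same covariate and peers, where $C'$ is a large constant. Choose a constant $\xi$ such that $q=\Phi(\xi)$ satisfies $\Phi(\xi+\delta_L)\ge12q$. This is possible because $\Phi(\xi+\delta_L)/\Phi(\xi)\to\infty$ as $\xi\to-\infty$. The design has the following parts.

- Each seat is a team with covariate $-\delta_Lw/2$. Its peers are the relay teams, defined below, of the bundles containing it.
- A *conjunction* of two teams is a team with those two as peers and covariate $-(\delta_H+2\delta_L)w/2$. Successive conjunctions of the seat teams of $b$ end in the *closing team* of $b$. If $b$ has one seat, this is the seat team itself.
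- The initiator of $b$ has the closing team as peers, in addition to any anchor.
- The *witness team* of $b$ has covariate $\xi$. Its peers are the initiator and the closing team.
- The *relay team* of $b$ has covariate $-5q\delta_Lw$. Its peers are the witnesses.
- Anchors have covariate $w$ and no peers. Players with covariate $-w$ and no peers bring the total up to $T$.

For large $C'$, Chernoff's bound gives the following except with probability $T^{-c_1}/2$. In every witness team at most $2qw$ shocks are below $\xi$, and at least $6qw$ are below $\xi+\delta_L$.

Since $\delta_H<2\delta_L$, each of the following then holds with a margin of order $w$, which exceeds all shocks.

- Relays act if their initiator acts and the witnesses best respond. They abstain if only the witnesses with shocks below $\xi$ act.
- A seat team acts if one of its relay teams acts, and abstains if no relay acts.
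- A conjunction acts if both input teams act, and abstains if one of them abstains.
- An acting closing team makes its initiator and all its witnesses act.

Define $\mathbf Y^*$ as follows. Anchors act, seat teams act exactly for seats in $O$, and conjunctions take their logical values. For $b\subseteq O$, the initiator, witnesses and relays all act. For any other $b$, only the witnesses with shocks below $\xi$ act. By the statements above this is an NE.

It is also minimal. In any NE the anchors and the witnesses with shocks below $\xi$ act. Fired initiators make their relays act, and these make the seat teams in $O$ act. The remaining actions in $\mathbf Y^*$ follow. Finally, given $O$, the only random entries of $\mathbf Y^*$ are independent Bernoulli$(q)$ witnesses. ∎

### Setting A

With bounded covariates no player is reliable, and no follower acts with near certainty. We restore reliability with large groups. We hide the leaders by making firing depend on many small panels.

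Let $\Psi(v)=\Phi(\delta(v-1/2))$. This function is symmetric about $(1/2,1/2)$ and strictly concave on $[1/2,\infty)$. Since $\delta>\sqrt{2\pi}$, we have $\Psi'(1/2)>1$. So $\Psi$ has fixed points $0<a_0<1/2<a_1<1$, with $\Psi'(a_0)=\Psi'(a_1)<1$.

A *gate* with threshold $\tau\in[m^{-1/4},1-m^{-1/4}]$ consists of $m$ layers of $m$ players. The first layer has covariate $-\delta\tau$ and a common set of peers, whose mean action is the *input*. Each later layer has covariate $-\delta/2$ and the previous layer as peers. The *output* is the mean action of the last layer when all layers best respond. Let $A^0$ and $A^1$ be the outputs at inputs $0$ and $1$. They depend only on the gate's own shocks.

**Lemma B.2.** *For large $m$, the following hold except with probability $\exp(-m^{1/4})$. We have $|A^i-a_i|\le m^{-1/4}$ for $i=0,1$. Every input at least $\tau+m^{-1/4}$ gives output $A^1$, and every input at most $\tau-m^{-1/4}$ gives output $A^0$.*

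*Proof.* Shift the input by $1/2-\tau$. Layer $j$ then maps a mean $v$ to $\Psi_j(v)$, the empirical distribution function of its shocks at $\delta(v-1/2)$. The $\Psi_j$ are independent and nondecreasing, with expectation $\Psi$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all of them are uniformly within $m^{-1/3}$ of $\Psi$, except with probability $2m\exp(-2m^{1/3})$.

By symmetry and monotonicity it suffices to follow the two trajectories that start at $1/2+m^{-1/4}$ and at $3/2$. Let $I=[a_1-m^{-1/4},a_1+m^{-1/4}]$. On $[1/2,\infty)$, the function $\Psi(v)-v$ is concave with simple zeros at $1/2$ and $a_1$. It therefore exceeds $2m^{-1/3}$ on $[1/2+m^{-1/4},\min I]$, and is below $-2m^{-1/3}$ on $[\max I,\infty)$.

On the event above, each $\Psi_j$ thus maps $I$ into itself. It moves a trajectory outside $I$ toward $I$ by at least $m^{-1/3}$, and by monotonicity cannot carry it past $I$. Both trajectories lie in $I$ throughout the last half of the layers.

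While both lie in $I$, each layer multiplies their expected gap by at most $\sup_I\Psi'$, which is bounded below one. A nonzero gap is at least $1/m$. So the probability that they stay in $I$ over the last half and end apart is $m\exp(-\Omega(m))$. ∎

We now build one unit. Put $\lambda_b=-\ln(1-p_b)$, which lies in $[n^{-70},n^{-60}]$. Let $h=O(\ln n)$ be the least integer with $(a_1/a_0)^h\ge n^{310}$, and put

$$
R_b=\lceil\lambda_ba_0^{-h}\rceil,\qquad m=\Big(\sum_bR_b\Big)^5 .
$$

These numbers are polynomial in $n$ and do not depend on $H$. Also $R_ba_1^h\ge n^{240}$, so $m^{1/4}\ge n^{300}$.

Suppose a gate's peers are the last layers of $d\le m^{1/5}$ other gates. If $j$ of their outputs are within $m^{-1/4}$ of $a_1$ and the rest are within $m^{-1/4}$ of $a_0$, its input is within $m^{-1/4}$ of $a_0+(a_1-a_0)j/d$. A threshold midway between two consecutive such values leaves a margin above $m^{-1/4}$. We thus obtain AND and OR gates. The unit has these parts.

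- Each bundle $b$ has a *closing gate*, the AND of the gates of its seats.
- Each bundle $b$ has $R_b$ *panels* of $h$ members. Members have covariate $-\delta/2$, and their peers are the last layer of the closing gate. A panel is *unanimous* if all its members act.
- Each panel feeds a gate with threshold $1-1/(2h)$, which tests unanimity.
- Each seat has a gate, the OR of the panel gates of all bundles containing it.

All covariates lie in $[-\delta,0]$. Let $P(M)$ be the probability of the occupied set $M$ in the booking game.

**Lemma B.3.** *For every $H$ and every $M$ with $P(M)>0$ there is a law $\Gamma_M$ on the unit's action profiles. These laws have disjoint supports and satisfy the following, uniformly in $H$ and $M$.*

*(i) For all $\mathbf y$, $\Pr(\mathbf Y=\mathbf y)\ge\tfrac12P(M)\Gamma_M(\mathbf y)$.*

*(ii) The law $\Gamma_M$ can be sampled efficiently up to negligible error.*

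*(iii) Under $\Gamma_M$, $\ln\Gamma_M(\mathbf y)$ equals an efficiently computable function of $(H,M,\mathbf y)$ plus $O_2(1)$.*

*Proof.* Let $\mathcal G$ be the event that every gate satisfies the conclusion of Lemma B.2. Then $\Pr(\mathcal G^c)\le\exp(-n^{299})$. Put $\omega=n^{-80}$. There are $O(n^{71})$ bundles, so a product of one factor $1+O(\omega)$ per bundle is $1+o(1)$.

*Step 1: firing probabilities.* Say that $b$ *fires* if it has a unanimous panel when its closing gate outputs $A^0$. Let $R'_b$ be its number of unanimous panels when that gate outputs $A^1$. Both depend only on the shocks of the closing gate and members of $b$.

Condition on shocks for which the closing gate satisfies Lemma B.2. Then $\Psi(A^i)^h=a_i^h(1+O(\omega))$ for $i=0,1$. Hence

$$
\Pr(b\text{ fires})=p_b(1+O(\omega)),\qquad\Pr(b\text{ does not fire})=(1-p_b)(1+O(\omega)).\tag{2}
$$

Call $b$ *typical* if $R'_b$ is within a factor $1\pm\omega$ of its conditional mean $R_b\Psi(A^1)^h$. By Chernoff's bound this fails with negligible probability.

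Now condition also on the members' actions at output $A^1$. Each of the $R'_b$ unanimous panels is still unanimous at output $A^0$, independently, with probability $(\Psi(A^0)/\Psi(A^1))^h=O(n^{-310})$. For typical $b$, the expected number of such panels is $\lambda_b(1+O(\omega))$. So (2) continues to hold under this further conditioning.

*Step 2: the law $\Gamma_M$.* Define a profile $\mathbf y^M$ as follows. Suppose provisionally that the seat gates output $A^1$ for seats in $M$ and $A^0$ for the others. Then compute best responses in turn for the closing gates, the members, the panel gates and the seat gates.

Let $\mathcal F$ be the event that no bundle $b\not\subseteq M$ fires, and put $\nu=\prod_{b\not\subseteq M}(1-p_b)$. Let $\mathcal T$ be the event that $\mathcal F$ and $\mathcal G$ hold and every $b\subseteq M$ is typical. The event $\mathcal F$ imposes independent conditions on disjoint sets of shocks, each with probability above $1/2$. Hence $\Pr(\mathcal T^c\mid\mathcal F)$ is negligible. By (2), both $\Pr(\mathcal F)$ and $\Pr(\mathcal T)$ are $(1+o(1))\nu$.

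Let $\Gamma_M$ be the law of $\mathbf y^M$ given $\mathcal T$. We can condition on $\mathcal F$ by rejection sampling, one bundle at a time. This proves (ii).

*Step 3: minimality.* On $\mathcal T$, a bundle has a unanimous panel in $\mathbf y^M$ exactly when it is contained in $M$. Since $M$ is a union of bundles, the seat gates reproduce their provisional outputs. So $\mathbf y^M$ is an NE. It also determines $M$, so the supports are disjoint.

Suppose in addition that the fired bundles cover $M$. In any NE every gate outputs at least its $A^0$. So each fired bundle has a unanimous panel, and each seat gate in $M$ outputs $A^1$. By monotonicity that NE is at least $\mathbf y^M$. Hence $\mathbf Y=\mathbf y^M$.

The profile $\mathbf y^M$ and the event $\mathcal T$ are determined by the gate shocks, the shocks of members of bundles $b\not\subseteq M$, and the actions at output $A^1$ of the other members. Given this information, on $\mathcal T$, the bundles $b\subseteq M$ fire independently with the probabilities in (2). They cover $M$ with probability $(1+o(1))P(M)/\nu$. Multiplying by $\Pr(\mathcal T)\Gamma_M(\mathbf y)$ proves (i).

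*Step 4: evaluating $\Gamma_M$.* Since $\mathbf y^M$ is an NE on $\mathcal T$,

$$
\Gamma_M(\mathbf y)\le2\,\mathrm{NE}(\mathbf y)/\nu .\tag{3}
$$

The sum of $\mathrm{NE}(\mathbf y)$ over the support of $\Gamma_M$ is the expected number of equilibria in that support. Every profile in the support has seat outputs within $m^{-1/4}$ of $a_1$ on $M$ and of $a_0$ off $M$. It also has no unanimous panel in any $b\not\subseteq M$. On $\mathcal G$, these seat outputs fix the outputs of the closing gates, and these fix the whole equilibrium. So on $\mathcal G$ there is at most one such equilibrium, and there is none unless $\mathcal F$ holds.

Off $\mathcal G$, an equilibrium is still determined by the shocks and the outputs of the $O(n^{25})$ seat gates. So there are at most $(m+1)^{O(n^{25})}$ equilibria. Since $\nu\ge\exp(-\sum_b\lambda_b)=\exp(-O(n^{11}))$,

$$
\sum_{\mathbf y:\,\Gamma_M(\mathbf y)>0}\mathrm{NE}(\mathbf y)\le\Pr(\mathcal F)+(m+1)^{O(n^{25})}\Pr(\mathcal G^c)\le2\nu .\tag{4}
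$$

By (3), (4) and (1), $\ln\Gamma_M(\mathbf y)=\ln(\mathrm{NE}(\mathbf y)/\nu)+O_2(1)$. This proves (iii). ∎

## C Proofs of the theorems

### Proof of Theorem 1

In Settings B and C we may replace $\mathbf Y$ by $\mathbf Y^*$. Their laws are within $o(1)$ in total variation, so their likelihood ratio tends to one in probability. Each cluster of $\mathbf Y^*$ has the properties in Lemma B.3, with $\Gamma_M$ its conditional law given the occupied set $M$. In all three settings $T^{1/2-\varepsilon}+1\le\sqrt L$. It therefore suffices to rule out an efficient algorithm whose error is at most $\sqrt L$ with probability at least some $\alpha>0$, for infinitely many $n$.

Let $Q$ be the following law for the design and outcome of one cluster. Draw its $k$ matrices uniformly. Draw each unit's occupied set from $Q_H$, and call the union $M$. Then draw the actions from $\Gamma_M$.

The signal is absent with probability at least $1/2$. By Lemmas A.3 and B.3(i), the true law of a cluster is therefore at least $\beta Q$, where $\beta=20^{-k}/4$. This has two consequences.

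First, by (1), the true log-likelihood of a cluster drawn from $Q$ differs from its log-likelihood under $Q$ by $O_2(1)$. By Lemmas A.3 and B.3(iii), it equals

$$
-\ln\frac{1-\eta}{\eta}\sum_{\text{units}}|e|\;+\;(\text{known term})\;+\;D,\qquad D=O_2(1).\tag{5}
$$

The known term is efficiently computable from the matrices, the vectors $z$ and $W$, the set $M$ and the actions.

Second, the true law is a mixture $\beta Q+(1-\beta)Q'$ for some law $Q'$. Generate each cluster from this mixture, and call it *clean* if it comes from $Q$. With probability $1-o(1)$, the number $L'$ of clean clusters is at least $\beta L/2$. By averaging, we can fix which clusters are clean, with $L'\ge\beta L/2$, and fix the designs and outcomes of the others, so that the algorithm still succeeds with probability at least $\alpha-o(1)$. Supply these fixed data as advice, together with their total log-likelihood and the number $L'\,\mathbb E D$.

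Now take $kL'$ independent triples $(H,s,|e|)$. Build the clean clusters from the pairs $(H,s)$, using $s$ in place of $He$. Run the algorithm. Subtract the two advised numbers and the known terms in (5), and divide by $-\ln((1-\eta)/\eta)$. Accept if the result is within $n^{1/4}\sqrt L$ of $\sum|e|$.

If each $s$ equals $He$, the clean clusters have law $Q$ up to negligible error. Their centered terms $D$ are independent and sum to $O_p(\sqrt L)$. So we accept with probability at least $\alpha-o(1)$.

If each $s$ is uniform, the result is independent of $\sum|e|$, which is Binomial$(kL'n,\eta)$. This law has largest atom $O((Ln)^{-1/2})$. So we accept with probability $O(n^{-1/4})$. The two cases together contradict Lemma A.1. ∎

### Proof of Theorem 2

**Lemma C.1.** *In Settings B and C, $|\partial\ell(\mathbf y;\delta)/\partial\delta|=O(T^3)$, uniformly in $\mathbf y$ and $\delta\in\Delta$.*

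*Proof.* Describe a scenario by the number of acting peers each player requires. The minimal NE is a function of the scenario alone. The probability of a scenario is a product of $T$ factors, each of the form

$$
\Phi(X_t),\qquad 1-\Phi(X_t+\delta v_1)\qquad\text{or}\qquad\int_{v_0}^{v_1}\delta\,\phi(X_t+\delta v)\,dv .
$$

Here $0\le v_0<v_1\le\sum_sG_{ts}$ in the integral, and $v_1=\sum_sG_{ts}$ in the second form. The logarithmic derivative of each factor is at most $1/\delta+v_1(1+|X_t|+\delta v_1)=O(T^2)$ in absolute value. Summing over scenarios preserves the resulting bound. ∎

Use Lemma B.1 with $c_1=2\gamma+5$.

*Part (i).* Let $\rho$ be the stated rate, and assume $\rho<\delta_H-\delta_L$, since otherwise there is nothing to prove. Put $\lambda=N'L\bar\pi$. Since $L\ge T^{1-\varepsilon}$, we have $\lambda\rho^2\ge T^\varepsilon$.

Fix a design satisfying Lemma A.5. Under $\mathbf Y^*$, the number of marked clusters in the $N'$ games is a sum of independent indicators. Its mean is at most $2\lambda$. For $|\delta-\delta'|\ge\rho/2$, its means at $\delta$ and $\delta'$ differ by at least $\lambda\rho T^{-o(1)}$. By Bernstein's inequality, the test that compares it with the midpoint of these means has error probabilities at most $\exp(-T^{\varepsilon/2})$.

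Let $P_\delta$ be the true law of the $N'$ games. The existence of this test and Lemma B.1(i) give

$$
\sum\min(P_\delta,P_{\delta'})\le2\exp(-T^{\varepsilon/2})+2NT^{-c_1},\tag{6}
$$

where the sum is over all possible samples.

Take a grid in $\Delta$ with spacing at most $1/(NT^4)$ and $O(NT^4)$ points. Suppose the MLE is more than $\rho$ from $\delta$. The grid point $\delta'$ nearest to it satisfies $|\delta'-\delta|\ge\rho/2$. By Lemma C.1, it also satisfies $P_{\delta'}\ge P_\delta/2$ at the observed sample. For each $\delta'$, this last event has $P_\delta$-probability at most twice the bound in (6). A union bound over the grid proves (i).

*Part (ii).* By Lemma B.1 we may replace $\mathbf Y$ by $\mathbf Y^*$ in all $N$ games, at a cost of $o(1)$. The latter can be generated efficiently from the occupied sets without knowing $\delta$. So consider an efficient test that reads the design and the occupied sets of the $I=NL$ observed clusters.

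Given the design, let $A(\pi)$ be its acceptance probability when the signal probability is $\pi\le1/2$. Observation $i$ has law $P_{i,\pi}=(1-\pi)P_{i,0}+\pi P_{i,1}$, where $P_{i,0}$ and $P_{i,1}$ are the laws of $O^0$ and $O^1$. Let $D_i(M)$ be the acceptance probability when observation $i$ is set to $M$, minus $A(\pi)$.

Under signal probability $\pi$, the $D_i$ have mean zero and are projections of the acceptance indicator onto independent coordinates. Hence $\sum_i\mathbb E_{P_{i,\pi}}D_i^2\le1/4$, and so

$$
\sum_i\mathbb E_{P_{i,0}}|D_i|\le2\sum_i\mathbb E_{P_{i,\pi}}|D_i|\le\sqrt I .\tag{7}
$$

Differentiating the product law gives

$$
A'(\pi)=\sum_i\big(\mathbb E_{P_{i,1}}D_i-\mathbb E_{P_{i,0}}D_i\big)=\frac1{1-\pi}\sum_i\mathbb E_{P_{i,1}}D_i .\tag{8}
$$

Estimate each of the two probabilities defining $D_i(M)$ by $I^2$ simulations of the test. This gives an efficient estimate of $|D_i(M)|$, with values in $[0,1]$ and mean absolute error at most $1/I$. Apply Lemma A.4 to it. Averaging over designs,

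$$
\mathbb E\,\mathbb E_{P_{i,1}}|D_i|\le7^k\,\mathbb E\,\mathbb E_{P_{i,0}}|D_i|+O(1/I).
$$

This holds uniformly in $i$ and $\pi$, because the worst pair for each $n$ can be supplied as advice. With (7) and (8) it gives $\mathbb E|A'(\pi)|=O(\sqrt I)$. Therefore

$$
\mathbb E\big|A(\pi(\delta_H))-A(\pi(\delta_L))\big|=O\big(\bar\pi\sqrt{NL}\big)=O\big(\sqrt{L/T}\big)\to0 .
$$

Applying this to the test $\mathbf 1\big(\hat\delta\ge(\delta_L+\delta_H)/2\big)$ proves (ii). ∎

### Proof of Theorem 3

Let $\delta$ and $\delta'=\delta+3\rho$ lie in $\Delta$, and let $P$ and $P'$ be the corresponding laws of one game. The assumed estimator shows that their $N_0$-fold products are at least $1/2$ apart in total variation. Total variation is at most the $\ell_2$ distance between square roots, and the square of that distance is subadditive over products. So

$$
\frac1{4N_0}\le\sum_{\mathbf y}\big(\sqrt P-\sqrt{P'}\big)^2=\sum_{\mathbf y}|P-P'|\tanh\frac{|\ln(P/P')|}4\le2\,\mathrm{TV}(P,P')\min(1,B\rho).
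$$

Let $m(\delta)$ be the expected number of actions taken. With common shocks the two minimal equilibria are ordered, so their action counts differ by at least one whenever they differ at all. Hence

$$
m(\delta+3\rho)-m(\delta)\ge\mathrm{TV}(P,P')\ge g,\qquad g=\frac1{8N_0\min(1,B\rho)} .
$$

Suppose $\delta+4j\rho\in\Delta$, and fix a grid point $\delta^+\in[\delta+3j\rho,\delta+4j\rho]$. Then $m(\delta^+)-m(\delta)\ge jg$. If $\tilde\delta>\delta+4j\rho$, the simulated mean at $\delta^+$ is below the observed mean. The difference between these two means has variance at most $J^2/(2N)$. By Chebyshev's inequality, the event has probability at most $J^2/(2Nj^2g^2)$. If $\delta+4j\rho\notin\Delta$, the event is impossible.

The simulated mean is nondecreasing in the parameter, so the same argument applies to the event $\tilde\delta<\delta-4j\rho$. Adding the two bounds proves the theorem. ∎
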